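\documentclass[aps,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Uncrossing and Folding:\\
A Short Proof of the Weighted Two-Party Cut Entanglement Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a finite-dimensional pure multipartite state, a nonnegatively weighted sum of entanglement entropies bounds a multiple of the entanglement of any two parties with the rest. Gharahi found the optimal coefficient, together with a refinement by three mutual information terms that is exact at fixed entropies of the two parties and of their union. We give a short elementary proof of the whole theorem. The cuts that separate the two parties are sorted into a chain by taking unions and intersections, the chain is folded in half by taking differences, and the resulting sets are sorted again. No conditional entropies or auxiliary graph weights are needed. A variant of the argument shows that the minimum separation weight is also the optimal coefficient for a three-party cut, a case that had been left open. An example of Chekuri, Ueltzen, and Vondr\'ak, read as an eight-qubit state, shows that this formula can fail whenever both sides of the distinguished cut contain at least four parties.
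\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The entanglement entropies of a pure state across its different bipartitions cannot be chosen independently. The simplest constraint is the polygon inequality, which says that no party is more entangled with the rest than all the other parties taken in sum. It was found for qubit spectra in Ref.~\cite{HSS03} and developed for entanglement measures in Refs.~\cite{QAE18,YYL22}.

Gharahi~\cite{Gharahi26} extended this constraint to arbitrary families of cuts. Write $\E_I$ for the entanglement entropy of a set $I$ of parties. Let $\F$ be a family of cuts with weights $w_I\geq0$, and let $W(u,v)$ be the weight of those cuts that put $u$ and $v$ on opposite sides. Fix two parties $i,j$, let $R$ be the nonempty set of the others, and put $r_x\coloneqq\min_{\ell\in R}W(x,\ell)$. The main theorem of Ref.~\cite{Gharahi26} is the Weighted Two-Party Cut Entanglement Inequality (WTPCEI),
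\begin{equation}\label{intro:WTPCEI}
\min\{r_i,r_j\}\,\E_{A_iA_j}\leq\sum_{I\in\F}w_I\,\E_I,
\end{equation}
together with its optimality and an exact refinement in terms of mutual information. The proof given there, the only one we know, constructs a weighted graph from the state. Its edge weights are differences of conditional entropies, averaged over an ordering of $R$ and its reverse. One then verifies that these weights are nonnegative, that they have the correct sums, and that the cut function of the graph lies below the entropy on every cut.

We work with the family of cuts itself, using two moves that never raise the total entropy. \emph{Uncrossing} replaces two sets by their union and intersection. \emph{Folding} replaces two nested sets by their difference. We uncross the cuts that separate $i$ from $j$ into a chain, and fold its first member with its last, its second with its second last, and so on. Every set then lies in $R$, and each $\ell\in R$ is covered $\min\{W(i,\ell),W(j,\ell)\}$ times. A second uncrossing produces $\min\{r_i,r_j\}$ copies of $R$, which is Eq.~\eqref{intro:WTPCEI}. The refinement comes from the same argument, because each fold saves at least the mutual information between $i$ and $j$.

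Both moves are classical. Uncrossing into a chain expresses the convexity of the Lov\'asz extension~\cite{Lovasz83}. Balister and Bollob\'as~\cite{BB12} used it, under the name compression, to prove Shearer-type entropy inequalities, and Filmus~\cite{Filmus13} used uncrossing to derive inequalities for submodular functions, including symmetric ones. Passing to set differences is standard for symmetric submodular functions; see, for example, Ref.~\cite{CE11}. Our contribution is to combine the moves so that they yield the WTPCEI. The states that attain equality are those of Ref.~\cite{Gharahi26}.

Reference~\cite{Gharahi26} also asks whether, for a distinguished set $K$ of $k$ among $n$ parties with $3\leq k\leq n-3$, the optimal coefficient is always
\begin{equation}\label{intro:mK}
m_K\coloneqq\min_{u\in K,\,v\notin K}W(u,v).
\end{equation}
A variant of our proof gives a positive answer when $\min\{k,n-k\}\leq3$. In all other cases the answer is negative. This follows from a construction of Chekuri, Ueltzen, and Vondr\'ak~\cite[Theorem~2.12]{CUV26} for symmetric submodular functions, whose smallest instance we realize by a quantum state.

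Section~\ref{sec:preliminaries} collects the notation and the standard entropy facts. Section~\ref{sec:inequalities} proves the WTPCEI and then, separately, the three-party inequality. Section~\ref{sec:examples} gives a worked example and the four-party counterexample, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Entanglement Entropy}

Let $|\psi\rangle$ be a pure state of finite-dimensional parties $A_1,\ldots,A_n$, and let $[n]\coloneqq\{1,\ldots,n\}$. For $I\subseteq[n]$, denote the complement by $\bar I$, the composite system by $A_I$, and its reduced state by $\varrho_I$. We set $\E_I\coloneqq-\operatorname{Tr}(\varrho_I\log_2\varrho_I)$, and also write $\E_{A_i}$ and $\E_{A_iA_j}$ for $\E_{\{i\}}$ and $\E_{\{i,j\}}$. These numbers are nonnegative, $\E_\emptyset=\E_{[n]}=0$, and for all $I,J\subseteq[n]$ they satisfy
\begin{align}
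\text{complementarity:}\qquad&\E_I=\E_{\bar I},\\
\text{strong subadditivity (SSA) \cite{LR73}:}\qquad&\E_{I\cup J}+\E_{I\cap J}\leq\E_I+\E_J.
\end{align}
The mutual information of disjoint sets $X,Y$ is $\MI(A_X:A_Y)\coloneqq\E_X+\E_Y-\E_{X\cup Y}$. By SSA, it is nonnegative and does not decrease when $X$ or $Y$ is enlarged. If $X,Y,Z$ partition $[n]$, complementarity gives
\begin{equation}\label{tripartition}
\MI(A_X:A_Y)=\E_X+\E_Y-\E_Z,\qquad
\MI(A_X:A_Y)+\MI(A_X:A_Z)=2\,\E_X.
\end{equation}

\subsection{Cut Terminology}

A \emph{cut} is a nonempty proper subset of $[n]$. It \emph{separates} $u$ and $v$ if it contains one of them and not the other. For a family $\F$ of cuts with weights $w_I\geq0$, the \emph{separation weight} $W(u,v)$ is the sum of $w_I$ over the cuts that separate $u$ and $v$; in particular, $W(u,u)=0$. Replacing a cut by its complement changes neither its entropy nor the pairs that it separates.

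A \emph{list} is a finite collection of subsets of $[n]$, with repetitions allowed. Its \emph{cost} is the sum of the entropies of its members. The \emph{degree} of a party is the number of members that contain it.

\section{Entanglement Inequalities}\label{sec:inequalities}

\subsection{Uncrossing and Folding}

We first record the two moves. The first is well known~\cite{Lovasz83,BB12}, and its consequence~(b) is a form of the quantum Shearer inequality~\cite[Corollary~III.1]{BSW19}. We include the proof.

\begin{lemma}[Uncrossing]\label{lem:uncrossing}
Consider a list of $N$ sets with degrees $d(v)$.
\begin{enumerate}
\item[(a)] The chain $X_1\supseteq\cdots\supseteq X_N$ given by $X_t\coloneqq\{v\mid d(v)\geq t\}$ has the same degrees and no greater cost.
\item[(b)] If $c,\mu\geq0$ are integers, $d\leq c$ outside a nonempty set $R$, and $d\geq c+\mu$ on $R$, then the list costs at least $\mu\,\E_R$.
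\end{enumerate}
\end{lemma}
\begin{proof}
As long as two members are incomparable, replace them by their union and intersection. This preserves the degrees and, by SSA, does not raise the cost. It strictly raises the integer $\sum|I|^2\leq Nn^2$, so the process ends in a chain. The $t$-th largest member of a chain contains $v$ exactly when $d(v)\geq t$, which proves~(a). In case~(b), the $\mu$ members $X_{c+1},\ldots,X_{c+\mu}$ all equal $R$, and the others have nonnegative entropy.
\end{proof}

\begin{lemma}[Folding]\label{lem:folding}
If $j\in Y\subseteq X$ and $i\notin X$, then $\E_{X\setminus Y}+\MI(A_i:A_j)\leq\E_X+\E_Y$.
\end{lemma}
\begin{proof}
The sets $\bar X$, $Y$, and $X\setminus Y$ partition $[n]$, so $\E_X+\E_Y-\E_{X\setminus Y}=\MI(A_{\bar X}:A_Y)\geq\MI(A_i:A_j)$.
\end{proof}

\subsection{Two-Party Cuts}

We can now prove the main theorem of Ref.~\cite{Gharahi26} in full.

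\begin{theorem}[Weighted Two-Party Cut Entanglement Inequality \cite{Gharahi26}]\label{thm:two-party}
Let $|\psi\rangle$ be a pure state of $n\geq3$ parties, and let $\F$ be a family of cuts with weights $w_I\geq0$. For distinct $i,j\in[n]$, put $R\coloneqq[n]\setminus\{i,j\}$, $r_x\coloneqq\min_{\ell\in R}W(x,\ell)$ for $x\in\{i,j\}$, and $\mu_{ij}\coloneqq\min\{r_i,r_j\}$. Then
\begin{equation}\label{refined}
W(i,j)\,\MI(A_i:A_j)+r_i\,\MI(A_i:A_R)+r_j\,\MI(A_j:A_R)\leq2\sum_{I\in\F}w_I\,\E_I,
\end{equation}
and consequently
\begin{equation}\label{polygon}
\mu_{ij}\,\E_{A_iA_j}\leq\sum_{I\in\F}w_I\,\E_I.
\end{equation}
For the given weighted family, no coefficient larger than $\mu_{ij}$ is valid for all pure states. The left-hand side of Eq.~\eqref{refined} is determined by the triple $(\E_{A_i},\E_{A_j},\E_{A_iA_j})$. Among all pure states of arbitrary finite local dimensions with a given realizable triple, the least value of $\sum_{I\in\F}w_I\E_I$ is half of that left-hand side, and it is attained by a product of at most three bipartite pure states.
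\end{theorem}
\begin{proof}
\emph{Normalization.} Both sides of Eq.~\eqref{refined} are continuous and positively homogeneous in the weights, so we may take the weights to be even integers. Giving the cut $\{i\}$ an extra weight $c$ raises $W(i,j)$ and $r_i$ by $c$ and leaves $r_j$ unchanged. By Eq.~\eqref{tripartition}, this adds $2c\,\E_{A_i}$ to both sides. The same holds with $i$ and $j$ exchanged, so we may also assume $r_i=r_j=\mu$. With $W(i,j)=2s$, Eq.~\eqref{refined} becomes
\begin{equation}\label{balanced}
s\,\MI(A_i:A_j)+\mu\,\E_R\leq\sum_{I\in\F}w_I\,\E_I.
\end{equation}

\emph{Uncrossing.} List each cut $w_I$ times, replacing it by its complement if it contains $i$. The cost of this list is the right-hand side of Eq.~\eqref{balanced}. Exactly $2s$ members contain $j$, and the others lie in $R$. If $\ell\in R$ belongs to $b(\ell)$ members of the first kind and $a(\ell)$ of the second, then
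\begin{equation}\label{distances}
W(i,\ell)=a(\ell)+b(\ell),\qquad W(j,\ell)=a(\ell)+2s-b(\ell).
\end{equation}
By Lemma~\ref{lem:uncrossing}(a), we may replace the members of the first kind by a chain $X_1\supseteq\cdots\supseteq X_{2s}$. Every $X_t$ contains $j$ and omits $i$, and it contains $\ell\in R$ exactly when $t\leq b(\ell)$.

\emph{Folding.} For $t=1,\ldots,s$, replace the two sets $X_t$ and $X_{2s+1-t}$ by their difference, which lies in $R$. By Lemma~\ref{lem:folding}, the cost drops by at least $s\,\MI(A_i:A_j)$. A party $\ell\in R$ belongs to the $t$-th difference exactly when $t\leq b(\ell)\leq2s-t$. By Eq.~\eqref{distances}, its degree in the whole list is now
\begin{equation*}
a(\ell)+\min\{b(\ell),\,2s-b(\ell)\}=\min\{W(i,\ell),\,W(j,\ell)\}\geq\mu,
\end{equation*}
while $i$ and $j$ have degree zero. By Lemma~\ref{lem:uncrossing}(b), the list still costs at least $\mu\,\E_R$. This proves Eq.~\eqref{balanced}, and hence Eq.~\eqref{refined} for all weights. Equation~\eqref{polygon} follows because $\MI(A_i:A_j)\geq0$ and $\MI(A_i:A_R)+\MI(A_j:A_R)=2\,\E_{A_iA_j}$.

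\emph{Sharpness} (as in Ref.~\cite{Gharahi26}). By Eq.~\eqref{tripartition}, the triple and the three mutual information terms determine each other. A bipartite pure state on $(u,v)$ can have any entropy $h\geq0$, and as a tensor factor it contributes $h\,W(u,v)$ to the weighted sum. Choose $\ell_i,\ell_j\in R$ attaining $r_i,r_j$. Put such states on $(i,j)$, $(i,\ell_i)$, and $(j,\ell_j)$, on separate local tensor factors, with entropies $\frac12\MI(A_i:A_j)$, $\frac12\MI(A_i:A_R)$, and $\frac12\MI(A_j:A_R)$, and leave all other parties pure. The product has the given triple, by Eq.~\eqref{tripartition}, and it gives equality in Eq.~\eqref{refined}. Finally, one entangled pair on $(x,\ell_x)$ with $r_x=\mu_{ij}$ gives equality in Eq.~\eqref{polygon} with $\E_{A_iA_j}>0$.
\end{proof}

\begin{remark}
The proof of Eqs.~\eqref{refined} and~\eqref{polygon} applies to every symmetric submodular set function that vanishes on the empty set. Unlike the proof in Ref.~\cite{Gharahi26}, it does not exhibit a graph whose cut function lies below the entropy; the theorem does not require one.
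\end{remark}

\subsection{Three-Party Cuts}

With three distinguished parties there are three chains. We uncross them against one another, level by level, and complement the largest set on each level.

\begin{theorem}[Weighted Three-Party Cut Entanglement Inequality]\label{thm:three-party}
Let $|\psi\rangle$ be a pure state of $n\geq2$ parties, let $\F$ be a family of cuts with weights $w_I\geq0$, and let $K$ be a cut with $\min\{|K|,n-|K|\}\leq3$. Then, with $m_K$ as in Eq.~\eqref{intro:mK},
\begin{equation}\label{three-party}
m_K\,\E_K\leq\sum_{I\in\F}w_I\,\E_I.
\end{equation}
For the given weighted family, no larger coefficient is valid for all pure states.
\end{theorem}
\begin{proof}
We may assume that $|K|\leq3$ and that the weights are even integers. Every cut has a side containing at most one member of $K$; list that side $w_I$ times. Let $a(v)$ be the degree of $v$ among the members that avoid $K$. For $x\in K$, let $L_x$ consist of the members containing $x$, and let it have $2s_x$ members and degrees $b_x(v)$. For $x\in K$ and $v\in[n]$,
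\begin{equation*}
W(x,v)=a(v)+\sum_{y\in K\setminus\{x\}}b_y(v)+2s_x-b_x(v).
\end{equation*}
Put $s\coloneqq\max_xs_x$, and add to $L_x$, at no cost, $s-s_x$ copies each of $\emptyset$ and $[n]$. Now $L_x$ has $2s$ members and degrees $d_x=b_x+s-s_x$. With $c\coloneqq\sum_{y\in K}(s-s_y)$, the last identity reads
\begin{equation}\label{padded}
c+W(x,v)=a(v)+\sum_{y\in K}d_y(v)+2s-2d_x(v).
\end{equation}

Uncross each $L_x$ into the chain $X_{x,t}=\{v\mid d_x(v)\geq t\}$, $1\leq t\leq2s$. Next, for each $t$, uncross the $|K|$ sets $X_{x,t}$, $x\in K$. The largest resulting set is their union $U_t=\{v\mid\max_xd_x(v)\geq t\}$; replace it by its complement. None of these steps raises the cost, and only the complementation changes the degrees. A party $v$ lies in $\max_xd_x(v)$ of the $2s$ sets $U_t$. By Eq.~\eqref{padded}, its final degree in the whole list is therefore
\begin{equation*}
a(v)+\sum_{y\in K}d_y(v)+2s-2\max_{x\in K}d_x(v)=c+\min_{x\in K}W(x,v).
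\end{equation*}
This equals $c$ on $K$ and is at least $c+m_K$ on $\bar K$. Lemma~\ref{lem:uncrossing}(b) and $\E_{\bar K}=\E_K$ give Eq.~\eqref{three-party}. One entangled pair on parties $u\in K$, $v\notin K$ with $W(u,v)=m_K$ gives equality with $\E_K>0$.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\subsection{A Worked Example}

The following example follows the proof of Theorem~\ref{thm:two-party} on a weighted star considered in Ref.~\cite{Gharahi26}. Strings of digits denote sets of parties.

\begin{example}
Let $n=5$, $w_{12}=2$, $w_{13}=w_{14}=w_{15}=1$, and $(i,j)=(1,2)$, so that $R=345$. Here $r_1=4$ and $r_2=3$. Adding the cut $\{2\}$ with weight one gives $\mu=4$ and $W(1,2)=4$. The latter is even, so there is no need to double the weights. The list consists of two copies of $R$ and four sets containing party $2$, which are transformed as follows:
\begin{equation*}
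(245,\;235,\;234,\;2)\ \xrightarrow{\ \text{uncross}\ }\ (2345,\;2345,\;2,\;2)\ \xrightarrow{\ \text{fold}\ }\ (R,\;R).
\end{equation*}
We end with four copies of $R$ after two folds. Hence $4\,\E_{12}+2\,\MI(A_1:A_2)\leq\E_2+\sum_Iw_I\E_I$, which is Eq.~\eqref{refined} for this family.
\end{example}

\subsection{Failure for Four-Party Cuts}

The size restriction in Theorem~\ref{thm:three-party} cannot be relaxed. The code and the family of planes below are the smallest case of the Reed--Muller construction in Ref.~\cite[Theorem~2.12]{CUV26}. We only translate that construction into a quantum state and check it directly.

\begin{proposition}[Failure Beyond Three Parties, after \cite{CUV26}]\label{prop:failure}
Whenever $4\leq k\leq n-4$, there are a pure $n$-qubit state, a weighted family of cuts, and a set $K$ of $k$ parties for which Eq.~\eqref{three-party} is false.
\end{proposition}
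\begin{proof}
First let $n=8$ and $k=4$. Label the qubits by $\mathbb{F}_2^3$, let $C$ be the space of the $16$ affine functions $\mathbb{F}_2^3\to\mathbb{F}_2$, and put $|\psi\rangle\coloneqq\frac14\sum_{f\in C}\bigotimes_v|f(v)\rangle$. Take $K=\{000,100,010,001\}$. Both $K$ and $\bar K=K+111$ are affinely independent, so $f$ is determined by its values on either set. The sum defining $|\psi\rangle$ is thus a Schmidt decomposition across $K$, and $\E_K=4$.

Let $\F$ consist of the seven planes $H_z=\{v\mid z\cdot v=0\}$, $z\neq0$, with unit weights. Distinct $u,v$ are separated exactly when $z\cdot(u+v)=1$, which holds for four values of $z$. Hence $m_K=4$. The indicator functions of $H_z$ and $\bar H_z$ span a two-dimensional subspace of $C$. Each of its four cosets contributes to $|\psi\rangle$ a vector that is a product across $H_z$. The Schmidt rank across $H_z$ is therefore at most four, so $\E_{H_z}\leq2$ and
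\begin{equation*}
\sum_{I\in\F}\E_I\leq14<16=m_K\,\E_K.
\end{equation*}

For general $n$ and $k$, adjoin $n-8$ qubits in the state $|0\rangle$, put $k-4$ of them in $K$, and add each new qubit to $\F$ as a one-party cut of weight four. This changes none of $m_K$, $\E_K$, and the weighted sum.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The WTPCEI and its refinement follow from uncrossing a list of cuts, folding a chain in half, and uncrossing once more. The argument explains each term: the coefficient of $\E_R$ counts how often $R$ is covered, and the mutual information between the two distinguished parties is saved once per fold.

Theorem~\ref{thm:three-party} and Proposition~\ref{prop:failure} also answer the question of Ref.~\cite{Gharahi26} about larger cuts. The minimum separation weight is the optimal coefficient for every weighted family if and only if the distinguished cut has a side with at most three parties. In particular, it is always the optimal coefficient when $n\leq7$. For larger cuts, Ref.~\cite[Lemma~2.5]{CUV26} still gives $\E_K\leq\sum_{I\in\F}\E_I$ when every pair across $K$ is separated by some cut of $\F$. Finding the optimal coefficient for a general weighted family in that range remains open.

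\end{document}
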